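\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title[Traces of many words in Haar unitaries]{Distance from the Gaussian distribution for the traces of up to $N^{2-\eps}$ short words in Haar unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
R\u adulescu and Mingo--\'Sniady--Speicher proved that the traces of a fixed family of words in independent Haar unitaries of size $N$ are asymptotically Gaussian. We treat arbitrary families of at most $N^{2-\eps}$ nontrivial words of length $N^{o(1)}$, distinct up to conjugacy and inversion. We prove that the total variation distance from the traces to independent Gaussians is $\erf(\sigma/\sqrt8)+o(1)$, where $6\sigma^2$ is the sum of the squared third cumulants of the standardized traces.

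Every such family of at most $N^{4/3-\eps}$ words is therefore asymptotically Gaussian in total variation, and so is every such family of words of odd length. The exponents $4/3$ and $2$ are optimal. For all words of length at most $L$ in a fixed number $r\geq2$ of unitaries, the transition occurs at $L=\frac43\log_{2r-1}N+O(1)$, and we compute its profile.
\end{abstract}

\maketitle

\section{Introduction}

To approximate a group by unitary matrices, as in Connes's embedding problem, one has to prescribe the traces of many words at the same time. This led R\u adulescu \cite{Ra} to study the joint law of the variables $\Tr w=\Tr w(U_1,\dots,U_r)$, where $w$ belongs to the free group $\mathbb F_r$ and the $U_i$ are independent Haar elements of $\cU(N)$.

We represent conjugacy classes by cyclically reduced words $w$. Let $|w|$ be the length of $w$ and $j(w)$ the number of cyclic rotations fixing it. Let $S$ be a set of $M\geq2$ nontrivial classes of length at most $L$, closed under inversion, and put
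\[
z_w=\Tr w/\sqrt{j(w)},\qquad w\in S.
\]
No nontrivial class is its own inverse. Taking $\sqrt2\,\mathrm{Re}\,z_w$ and $\sqrt2\,\mathrm{Im}\,z_w$ for one $w$ in each pair $\{w,w^{-1}\}$, we obtain a random vector $F\in\R^M$. The main theorem of \cite{Ra}, found independently by Mingo, \'Sniady and Speicher \cite{MSS}, says that for fixed $S$ the moments of $F$ converge to those of a standard Gaussian vector $Z\in\R^M$. The case $r=1$ is due to Diaconis and Shahshahani \cite{DS}.

We ask how many words can be observed together before their traces can be distinguished from Gaussians. We measure this by the total variation distance
\[
d_N(S)=\sup_{A\subset\R^M\ \mathrm{Borel}}|\mathbb P(F\in A)-\mathbb P(Z\in A)|.
\]
The answer is given by the third cumulants, that is, the third centred moments. Put
\[
\sigma^2=\frac16\sum_{u,v,w\in S}|\kappa(z_u,z_v,z_w)|^2 .
\]
Our main result, Theorem~\ref{main}, states that if $M\leq N^{2-\eps}$ for a fixed $\eps>0$ and $L=N^{o(1)}$, then
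\begin{equation}\label{profile}
d_N(S)=\erf(\sigma/\sqrt8)+o(1),\qquad \erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-t^2}dt .
\end{equation}
The words are otherwise arbitrary, and $r$ may depend on $N$. We also obtain, for every $S$ and $N\geq3$, the bound
\begin{equation}\label{universal}
d_N(S)\leq (L\log N)^C\,\frac{M^{3/4}}N
\end{equation}
with an absolute constant $C$. For fixed $r\geq2$, the family of all words of length at most $L$ ceases to be Gaussian at $M=N^{4/3+o(1)}$. Its subfamily of words of odd length ceases to be Gaussian only at $M=N^{2+o(1)}$, where the number of traces reaches the dimension of $\cU(N)^r$.

For fixed words, the full $1/N$ expansion of the moments was described by Magee and Puder \cite{MP}, and cumulants are studied in \cite{GN,CN,PR}. Davis \cite{Da} studies the largest trace among words of growing length. For the first $m$ powers of one unitary, D\"obler and Stolz \cite{DoS} proved Wasserstein bounds. Johansson and Lambert \cite{JoL} proved convergence in total variation for $m\leq N^{1/2-\eps}$. Their words are longer and their rate is much faster than ours, so their theorem is not contained in ours. We know of no earlier total variation threshold for general families of words.

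The closest analogue is the transition from Wishart to Gaussian matrices \cite{JL,BDER}. It is also detected by a cubic statistic, and its profile is also an error function \cite{RR}. Brennan, Bresler and Huang \cite{BBH} showed that it occurs later when the observed entries form no triangles. Those models have independent Gaussian columns, whereas all our traces may be functions of the same two matrices.

\smallskip
\emph{Conventions.} Unless stated otherwise, $\eps>0$ is fixed, $N\geq3$ and $M\leq N^{2-\eps}$. We put
\[
\Lambda=L\log N,\qquad \eta=\sqrt M/N\leq N^{-\eps/2},\qquad \tr=\tfrac1N\Tr .
\]
We write $A\lesssim B$ for $A\leq\Lambda^CB$. The constant $C$ depends only on $\eps$ and on fixed parameters, such as orders of derivatives and moments or the constant in a bound $O(L)$. It never depends on $N$, $r$ or $S$.

The estimates of Sections 2--5 are asserted under the proviso $\Lambda^C\leq N$, for a sufficiently large constant of this kind. Since $\Lambda\geq\log3>1$, the proviso forces $N$ to be large. Discarding unused generators, we assume $r\leq ML\leq N^3$. Tensors carry the Euclidean norm and the pairing $K\cdot K'$. Matrices in Section 4 and linear maps carry the operator norm.

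\section{Formula for $\E[\Phi\,f(F)]$}

We begin with a cumulant expansion whose remainder gains a factor $\eta$ at each order. The iteration is the one used on Wiener space by Nourdin and Peccati \cite{NP1}.

Give $\mathfrak g=\mathfrak u(N)^r$ the inner product $N\sum_i\Tr(X_i^*Y_i)$, and write $\|X\|$ for the largest operator norm of the components of $X$. Let $(X_\alpha)$ be an orthonormal basis, each of whose elements lies in one factor. Put $\partial_X\Phi(U)=\frac d{dt}\Phi(e^{tX}U)|_{t=0}$ and $\partial_\alpha=\partial_{X_\alpha}$. For a sequence $\alpha=(\alpha_1,\dots,\alpha_k)$ write $|\alpha|=k$ and $\partial_\alpha=\partial_{\alpha_1}\cdots\partial_{\alpha_k}$. Define
\[
\cA=-\sum_{|\alpha|=1}\partial_\alpha^2,\qquad
\Gamma(\Phi,\Psi)=\sum_{|\alpha|=1}\partial_\alpha\Phi\,\partial_\alpha\Psi .
\]
The Casimir operator $\cA$ commutes with all $\partial_X$, and
\begin{equation}\label{parts}
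\E[\Phi\,\cA\Psi]=\E\,\Gamma(\Phi,\Psi),\qquad
\sum_{|\alpha|=k}\E|\partial_\alpha\Phi|^2=\|\cA^{k/2}\Phi\|_2^2 .
\end{equation}
On one factor, its eigenvalue for the highest weight $\lambda$ is $\frac1N(\sum_i\lambda_i^2+\sum_{i<k}(\lambda_i-\lambda_k))$. This is at least $1$ if $\lambda\neq0$, so $\cA$ has spectral gap at least $1$.

In one factor, $\sum_\alpha X_\alpha AX_\alpha=-(\tr A)I$ and $\sum_\alpha X_\alpha\Tr(X_\alpha A)=-A/N$. Let $w=x_{i_1}^{e_1}\cdots x_{i_\ell}^{e_\ell}$ be cyclically reduced, with $e_k=\pm1$. Let $w^{[k]}$ be the rotation that begins with the $k$th letter if $e_k=1$ and ends with it if $e_k=-1$. Then
\begin{align}
\partial_X\Tr w&=\sum_ke_k\Tr(X_{i_k}w^{[k]}),\label{grad}\\
\Gamma(\Tr u,\Tr v)&=-\frac1N\sum_m\pm\Tr m,\label{merge}\\
\cA\Tr w&=|w|\Tr w+\frac1N\sum_{(w',w'')}\pm\Tr w'\,\Tr w''.\label{split}
\end{align}
In \eqref{merge} there is one \emph{merger} $m=u^{[k]}v^{[l]}$ for each pair of positions in $u$ and $v$ carrying the same generator. In \eqref{split} there is one \emph{splitting} $w^{[k]}=w'w''$, $w^{[l]}=w''w'$ for each ordered pair of distinct positions carrying the same generator. The sign is the product of the two exponents. Since $w$ is cyclically reduced, $w'$ and $w''$ are nontrivial.

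Let $\cP_\ell$ be the space of polynomial functions of degree at most $\ell$ in the entries of the $U_i$ and their conjugates. It is invariant under translations.

\begin{lem}\label{poly}
On $\cP_\ell$ we have $\|\partial_X\Phi\|_\infty\leq\ell\|X\|\|\Phi\|_\infty$ and $\cA\leq\ell^2$. If $\ell=O(L)$, then also $\|\cA^{-1}(\Phi-\E\Phi)\|_\infty\lesssim\|\Phi\|_\infty$.
\end{lem}

\begin{proof}
The function $t\mapsto\Phi(e^{tX}U)$ is an exponential sum with real frequencies of modulus at most $\ell\|X\|$. The first claim is therefore Bernstein's inequality.

On a tensor product of $k\leq\ell$ defining or dual representations, $X_\alpha$ acts as a sum of $k$ skew-Hermitian operators $X_\alpha^{(i)}$, with $-\sum_\alpha(X_\alpha^{(i)})^2=I$. Cauchy--Schwarz gives $\cA\leq k^2$.

Finally, $\dim\cP_\ell\leq N^{6\ell}$, so translation invariance gives $\|\Phi\|_\infty\leq N^{3\ell}\|\Phi\|_2$. If $\E\Phi=0$, it follows that
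\[
\|e^{-t\cA}\Phi\|_\infty\leq\min(1,N^{3\ell}e^{-t})\|\Phi\|_\infty .
\]
Integrate over $t>0$.
\end{proof}

Write $\kappa(w_1,\dots,w_n)$ for the joint cumulant of $\Tr w_1,\dots,\Tr w_n$.

\begin{prop}\label{expand}
Let $\Phi$ be a polynomial of degree $O(L)$. Define symmetric tensors $K_i$ by the Taylor series
\[
\E[\Phi e^{\xi\cdot F}]\big/\E e^{\xi\cdot F}=\sum_{i\geq0}K_i\cdot\xi^{\otimes i}.
\]
For each fixed $k$ there is a $k$-tensor $R_k$, with polynomial entries of degree $O(L)$, such that $\sup_U\|R_k\|\lesssim\eta^k\|\Phi\|_\infty$ and, for all smooth $f$,
\begin{equation}\label{exp}
\E[\Phi f(F)]=\sum_{i<k}K_i\cdot\E\nabla^if(F)+\E[R_k\cdot\nabla^kf(F)].
\end{equation}
Moreover, for words of length $O(L)$,
\begin{equation}\label{apriori}
|\kappa(w_1,\dots,w_n)|\lesssim N^{2-n}.
\end{equation}
\end{prop}

\begin{proof}
Put $T_a\Phi=\Gamma(\cA^{-1}(\Phi-\E\Phi),F_a)$. By \eqref{parts},
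\[
\E[\Phi f(F)]=\E\Phi\,\E f(F)+\E[T\Phi\cdot\nabla f(F)].
\]
Iteration gives \eqref{exp} with $R_k=T^k\Phi$ and with $\E T^i\Phi$ in place of $K_i$. The choice $f(x)=e^{\xi\cdot x}$ shows that the symmetrization of $\E T^i\Phi$ is $K_i$.

By \eqref{grad}, $\Gamma(\Psi,\Tr w)$ is the derivative of $\Psi$ in a complex direction whose components have operator norm at most $|w|/N$. Lemma~\ref{poly} therefore gives $\|T_a\Phi\|_\infty\lesssim N^{-1}\|\Phi\|_\infty$. Also, $T_a$ raises the degree by at most $L$. Each of the $M^k$ entries of $T^k\Phi$ is thus $\lesssim N^{-k}\|\Phi\|_\infty$, which proves the bound on $R_k$.

For \eqref{apriori}, apply this entrywise bound with $\Phi=\Tr w_1$, $k=n-1$, and $S$ consisting of the nontrivial classes among $w_2^{\pm1},\dots,w_n^{\pm1}$.
\end{proof}

\section{Computation of $\kappa(w_1,\dots,w_n)$}

We now identify the leading term of each cumulant and count the tuples on which it is nonzero. The recursion is the planar Schwinger--Dyson equation; compare \cite{GN}. We derive it because we need errors that are polynomial in the word length.

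\begin{defn}
For $n\geq2$ define $c(w_1,\dots,w_n)$ on conjugacy classes as follows. It is zero if some argument is trivial. Otherwise $c(u,v)$ is $j(u)$ if $v$ is the class of $u^{-1}$, and zero if not. For $n\geq3$, with $I=\{2,\dots,n\}$ and $w_A=(w_i)_{i\in A}$,
\begin{equation}\label{rec}
\begin{split}
|w_1|\,c(w_1,w_I)={}&-\sum_{i\in I}\sum_m\pm c(m,w_{I\setminus\{i\}})\\
&-\sum_{(w',w'')}\pm\sum_{\emptyset\neq A\subsetneq I}c(w',w_A)\,c(w'',w_{I\setminus A}).
\end{split}
\end{equation}
Here $m$ runs over the mergers of $w_1$ and $w_i$, and $(w',w'')$ over the splittings of $w_1$.

A tuple of classes is \emph{null} if some product of representatives, one from each class, equals $1$.
\end{defn}

Induction on $n$ gives $|c|\leq(2L)^C$ for words of length $O(L)$. It also shows that $c$ vanishes on tuples that are not null. Indeed, a merger is a product of conjugates of $w_1$ and $w_i$, and $w'w''$ is conjugate to $w_1$.

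\begin{prop}\label{leading}
For words of length $O(L)$ we have $|\E\Tr w|\lesssim N^{-1}$ if $w\neq1$, and
\[
|\kappa(w_1,\dots,w_n)-N^{2-n}c(w_1,\dots,w_n)|\lesssim N^{-n}\qquad(n\geq2).
\]
\end{prop}

\begin{proof}
Let $\mu_\ell$ be the maximum of $|\E\Tr w|$ over nontrivial words of length at most $\ell$. Then $\mu_1=0$. Taking expectations in \eqref{split} and using \eqref{apriori} gives $\mu_\ell\leq\frac\ell N(b+\mu_{\ell-1}^2)$ with $b\lesssim1$. By induction, $\mu_\ell\leq\ell(b+1)/N\leq1$.

For the second claim we may assume that all $w_i$ are nontrivial. Put $\Xi=\sum_{i\in I}t_i\Tr w_i$. Divide the identity
\[
\E[(\cA\Tr w_1)e^\Xi]=\sum_{i\in I}t_i\,\E[\Gamma(\Tr w_1,\Tr w_i)e^\Xi]
\]
by $\E e^\Xi$ and take the coefficient of $t_2\cdots t_n$. This gives
\begin{align*}
N|w_1|\,\kappa(w_1,w_I)={}&-\sum_{i\in I}\sum_m\pm\kappa(m,w_{I\setminus\{i\}})\\
&-\sum_{(w',w'')}\pm\Big(\kappa(w',w'',w_I)+\sum_{A\subset I}\kappa(w',w_A)\kappa(w'',w_{I\setminus A})\Big).
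\end{align*}
The term $\kappa(w',w'',w_I)$ and the terms with $A=\emptyset$ or $A=I$ are $\lesssim N^{1-n}$.

Let $n=2$. A nontrivial merger contributes $\lesssim N^{-1}$. Trivial mergers occur only when $w_2$ is the class of $w_1^{-1}$. There are then $|w_1|j(w_1)$ of them, each with sign $-$ and trace $N$. This proves the case $n=2$.

For $n\geq3$, the remaining terms involve cumulants of orders between $2$ and $n-1$. The claim follows by induction from \eqref{rec}.
\end{proof}

A \emph{theta triple} is a triple of classes of the form
\begin{equation}\label{theta}
u=y_1y_2^{-1},\qquad v=y_2y_3^{-1},\qquad w=y_3y_1^{-1},
\end{equation}
where the $y_i$ are nonempty reduced words with distinct first letters and distinct last letters. The next lemma uses Culler's surface method \cite{Cu}.

\begin{lem}\label{count}
For $n\geq4$ there are at most $(2L)^CM^{n-2}$ null tuples in $S^n$. There are at most $(2L)^CM^{3/2}$ null triples, and all but $(2L)^CM$ of them are theta triples. Here $C$ depends only on $n$.
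\end{lem}

\begin{proof}
Write the words of a null tuple on the boundary circles of a sphere with $n$ holes. The resulting map from the boundary to a wedge of $r$ circles extends over the surface. Make the extension transverse to the midpoints of the $r$ circles. Their preimages contain disjoint arcs that match every letter with an inverse letter.

No arc cuts off a disc, since an innermost such arc would join adjacent inverse letters. Hence the arcs form at most $3n-6$ bands of parallel arcs. Each band has a word as its label. Each $w_i$ is the cyclic concatenation, without cancellation, of the labels or inverse labels at its hole. There are boundedly many patterns of bands, so we fix one.

Suppose some arc returns to the hole where it starts. It separates the surface, and each side contains another hole. In fact each side contains a hole with no returning arc. Indeed, if the chosen hole has a returning arc, pass to the side of that arc which avoids the previous arc. This side has fewer holes, so the process stops. We obtain two holes with no returning arcs and no arc between them. Their words are concatenations of boundedly many subwords of the inverses of the other $n-2$ words. This gives at most $(2L)^CM^{n-2}$ tuples.

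Otherwise each band joins two different holes. Let $f_i$ be the indicator that the labels at hole $i$ concatenate to a cyclically reduced word with class in $S$. Summing over those labels gives $\sum f_i^2\leq(2L)^CM$. Each label is an argument of exactly two $f_i$. The generalized H\"older inequality \cite{Fi} therefore gives
\[
\sum_{\text{labels}}\prod_if_i\leq\prod_i\Big(\sum f_i^2\Big)^{1/2}\leq(2L)^{C}M^{n/2}.
\]
Since $n/2\leq n-2$ for $n\geq4$, the first two assertions follow.

For $n=3$, at most one band joins any two given holes. If all three such bands occur, we have a theta triple. If only two occur, the word meeting both determines the other two up to $(2L)^C$ choices.
\end{proof}

Let $\kappa_n$ be the $n$th cumulant tensor of $F$. Let $\|\kappa_3\|_{\rm op}$ be the norm of $\kappa_3$ as a map from vectors to $2$-tensors. The passage from $F$ to $(z_w)_{w\in S}$ is a unitary change of coordinates, so norms can be computed in either system. In particular $\|\kappa_3\|^2=6\sigma^2$.

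\begin{cor}\label{norms}
The norms $\|\kappa_1\|$, $\|\kappa_2-I\|$, $\|\kappa_3\|_{\rm op}$ and $\|\kappa_n\|$, for fixed $n\geq4$, are all $\lesssim\eta$. Moreover $\sigma\lesssim M^{3/4}/N$.
\end{cor}

\begin{proof}
The errors in Proposition~\ref{leading} form an $n$-tensor of norm $\lesssim\eta^n$. This settles $n=1,2$. By Lemma~\ref{count}, the leading term has norm $\lesssim\eta^{n-2}$ for $n\geq4$, and $\lesssim M^{3/4}/N$ for $n=3$.

Up to a tensor of norm $\lesssim\eta$, the tensor $\kappa_3$ is supported on theta triples, with entries $\lesssim1/N$. Two words of a theta triple determine the third up to $\lesssim1$ choices. Viewed as an $S\times S^2$ matrix, this part therefore has $\lesssim M$ nonzero entries per row and $\lesssim1$ per column. The Schur test bounds its operator norm by $\lesssim\eta$.
\end{proof}

\section{The asymptotics for the matrix $(\tr(u^{-1}v))_{u,v}$}

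Small cumulants do not by themselves give a bound in total variation. We also need the gradients of the traces to be nearly orthogonal. For a finite set $B$ of reduced words put
\[
Q_B=(\tr(u^{-1}v))_{u,v\in B}.
\]
For a set $R$ of classes, let $B(R)$ be the set of all subwords, including the empty word, of their cyclically reduced representatives. For $v\in B$, let $B_v=B(R)$ where $R$ is the set of classes of $v^{-1}u$, $u\in B$. If the words of $B$ have length $O(L)$, then so do those of $B_v$, and $|B_v|\lesssim|B|$.

\begin{lem}\label{deriv}
Suppose all words have length $O(L)$, and fix $k\geq1$. At every point of $\cU(N)^r$, and for all coefficient vectors $a,b$,
\begin{align}
\sum_{|\alpha|=k}\Big|\partial_\alpha\sum_{m\in R}b_m\Tr m\Big|^2&\lesssim\|Q_{B(R)}\|^k\|b\|^2,\label{d1}\\
\sum_{|\alpha|=k}\|(\partial_\alpha Q_B)a\|^2&\lesssim\frac{|B|}{N^2}\max_{v\in B}\|Q_{B_v}\|^k\|a\|^2.\label{d2}
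\end{align}
\end{lem}

\begin{proof}
There are $|m|^k$ ways to distribute $k$ derivatives among the letters of $m$. Each prescribes the factors containing $X_{\alpha_1},\dots,X_{\alpha_k}$ and produces a term
\[
\pm\Tr(X_{\alpha_{\pi(1)}}g_1\cdots X_{\alpha_{\pi(k)}}g_k).
\]
Here $\pi$ is a permutation, $g_i\in B(R)$, and $g_1\cdots g_k$ is a rotation of $m$.

Collect the terms with given factors and given $\pi$. Their square sum over $\alpha$ is the squared normalized Hilbert--Schmidt norm of $\sum\pm b_m\,g_1\otimes\dots\otimes g_k$. This is the quadratic form $Q_{B(R)}^{\otimes k}$ evaluated on the vector of coefficients. Different classes give different tuples $(g_1,\dots,g_k)$. Summing over the factors and applying Cauchy--Schwarz in $\pi$ bounds the left side of \eqref{d1} by $k!\,\|Q_{B(R)}\|^k\sum_m|m|^{2k}|b_m|^2$.

Apply \eqref{d1} to each coordinate $(Q_Ba)_v=N^{-1}\sum_ua_u\Tr(v^{-1}u)$. To obtain \eqref{d2} it remains to prove
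\[
\sum_{v\in B}\ \sum_{\text{classes }m}\Big|\sum_{u\in B:\,v^{-1}u\in m}a_u\Big|^2\lesssim|B|\,\|a\|^2 .
\]
By the Schur test, it suffices to show that for fixed $u$ there are $\lesssim|B|$ pairs $(v,u')\in B^2$ with $v^{-1}u'$ conjugate to $v^{-1}u$.

Remove the longest common prefix of $v$ and $u'$, and then the longest common suffix of what remains. This gives $v=gv_0h$ and $u'=gu_0h$. If $v_0$ or $u_0$ is empty, one of $v,u'$ determines the other up to $O(L^2)$ choices. Otherwise $v_0^{-1}u_0$ is cyclically reduced, so it is a rotation of the cyclic reduction of $v^{-1}u$. Then $v$ determines $u'$ up to $O(L^4)$ choices.
\end{proof}

\begin{prop}\label{gram}
If $B$ consists of $\lesssim M$ reduced words of length $O(L)$, then for every fixed $p$,
\[
(\E\|Q_B-I\|^{2p})^{1/2p}\leq2N^{-\eps/3}.
\]
\end{prop}

\begin{proof}
We may take $p$ odd and larger than $20/\eps$. We use the following inequality of Huang and Tropp \cite{HT}. For a smooth Hermitian matrix function $Q$, put $V(Q)=\sum_{|\alpha|=1}(\partial_\alpha Q)^2$. Then
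\begin{equation}\label{HT}
\big(\E\Tr(Q-\E Q)^{2p}\big)^{1/p}\leq2p^2\big(\E\Tr V(Q)^p\big)^{1/p}.
\end{equation}
We recall the proof. Let $g=Q(U)-Q(U')$, with $U'$ an independent copy of $U$. Then $\E g^p=0$. Apply the Poincar\'e inequality to the entries of $g^p$, and use
\[
\Big(\frac{x^p-y^p}{x-y}\Big)^2\leq\frac{p^2}2(x^{2p-2}+y^{2p-2})
\]
in an eigenbasis of $g$. This gives $\E\Tr g^{2p}\leq p^2\,\E\Tr(g^{2p-2}V(g))$. The inequalities of H\"older and Jensen now give \eqref{HT}.

Proposition~\ref{leading} gives $\|\E Q_B-I\|\lesssim\eta^2$, and \eqref{d2} gives $\|V(Q_B)\|\lesssim\eta^2\max_v\|Q_{B_v}\|$. In \eqref{HT}, the trace and the maximum over $v$ each cost at most a factor $|B|\leq N^2$ inside the expectation. Since $\eta N^{2/p}\leq N^{-2\eps/5}$ and $\|Q_{B_v}\|\geq1$, we obtain
\begin{equation}\label{boot}
(\E\|Q_B-I\|^{2p})^{1/2p}\leq N^{-\eps/3}\max_v\,(\E\|Q_{B_v}\|^{2p})^{1/4p}.
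\end{equation}

The same inequality holds for the sets $B_v$, $(B_v)_{v'}$, and so on to any fixed depth. At the deepest level use the trivial bound $N^2$ for the norm of the matrix. Moving up one level replaces a bound $x$ on its $L^{2p}$ norm by $1+N^{-\eps/3}\sqrt x$. After a number of steps depending only on $\eps$, the bound is at most $2$. One more application of \eqref{boot} finishes the proof.
\end{proof}

\section{Estimates for $\E[K\cdot\nabla^nf(F)]$}

We next remove the derivatives from $f$ by Malliavin's method of integration by parts. The point is that each integration costs a power of $\Lambda$ and no power of $M$.

Take $Z$ independent of $U$, and put $F^{(s)}=sF+\sqrt{1-s^2}\,Z$ for $0\leq s\leq1$. For a constant $n$-tensor $K$, let $I_n(K)=K\cdot\nabla_t^ne^{t\cdot Z-\|t\|^2/2}|_{t=0}$ be the corresponding Hermite polynomial. Recall that
\begin{equation}\label{herm}
K\cdot\E\nabla^nf(Z)=\E[I_n(K)f(Z)],\qquad\|I_n(K)\|_2=\sqrt{n!}\,\|\mathrm{Sym}\,K\|.
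\end{equation}

\begin{defn}
A \emph{test function} is a smooth $f:\R^M\to\R$ with $\|\nabla^nf\|\leq\sqrt{n!}\,N^{3n}$ everywhere, for all $n\geq0$. For a smooth $h$ with $|h|\leq1$, put $\tilde h(x)=\E h(x+N^{-3}Z)$.
\end{defn}

By \eqref{herm}, $\tilde h$ is a test function.

\begin{prop}\label{ibp}
Let $K$ be a real $n$-tensor with polynomial entries of degree $O(L)$. For all test functions $f$ and all $s\in[0,1]$,
\[
|\E[K\cdot\nabla^nf(F^{(s)})]|\lesssim\sup_U\|K\|.
\]
Moreover, $|\E h(F)-\E\tilde h(F)|\lesssim\eta$ for every smooth $h$ with $|h|\leq1$.
\end{prop}

\begin{proof}
For $s\leq1/2$, condition on $U$ and use \eqref{herm}. For $s\geq1/2$, condition on $Z$ and note that $x\mapsto f(sx+y)$ is again a test function. At the cost of a factor $2^n$, we may thus take $s=1$. Normalize so that $\sup\|K\|=1$.

\emph{Step 1: lifting vectors.} For an operator-valued function $A$ define, pointwise,
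\[
|A|_n=\max_{0\leq k\leq n}\Big\|\sum_{|\alpha|=k}(\partial_\alpha A)^*(\partial_\alpha A)\Big\|^{1/2}.
\]
This quantity is unchanged when $A$ is tensored with an identity. The Leibniz rule gives $|AA'|_n\leq2^n|A|_n|A'|_n$. It also bounds $|A^{-1}|_n$ by a polynomial in $|A|_n$ and $\|A^{-1}\|$.

Let $J:\R^M\to\mathfrak g$ send $a$ to the gradient of $a\cdot F$, and let $B=B(S)$. Write $a\cdot F=\sum_{w\in S}b_wz_w$, so that $\|b\|=\|a\|$. In the notation of \eqref{grad}, put
\[
P_ia=\sum_{w\in S}\frac{b_w}{\sqrt{j(w)}}\sum_{k:\,i_k=i}e_k\,\delta_{w^{[k]}}\in\ell^2(B).
\]
Then $J^*J=\sum_iP_i^*Q_BP_i$. Each pair $(i_k,w^{[k]})$ occurs $j(w)$ times, always with the same sign. Hence $\sum_i\|P_ia\|^2=\sum_w|w||b_w|^2$, which lies between $\|a\|^2$ and $L\|a\|^2$.

Let $\mathcal B$ consist of $B$ and all $B_v$, $v\in B$. For a large integer $p$, put
\[
\Theta=\sum_{B'\in\mathcal B}\Tr\big(2(Q_{B'}-I)\big)^{2p}.
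\]
On $\{\Theta\leq1\}$ every $Q_{B'}$ is within $1/2$ of $I$. There $J^*J\geq1/2$, while $|J|_n\lesssim1$ by \eqref{d1} and $|J^*J|_n\lesssim1$ by \eqref{d2}. Thus $Y=J(J^*J)^{-1}$ satisfies
\begin{equation}\label{Y}
J^*Y=I,\qquad|Y|_n\lesssim1\qquad\text{on }\{\Theta\leq1\}.
\end{equation}
Proposition~\ref{gram} and Markov's inequality give
\begin{equation}\label{bad}
\mathbb P(\Theta\geq1/2)\leq N^5(4N^{-\eps/3})^{2p}.
\end{equation}

\emph{Step 2: the divergence.} For tensor-valued functions put
\[
\|V\|_{(k)}^2=\sum_{|\alpha|\leq k}\E\|\partial_\alpha V\|^2 .
\]
If the last index of $V$ lies in $\mathfrak g$, put $\delta V=-\sum_{|\alpha|=1}\partial_\alpha V_\alpha$. The operator $\delta$ is adjoint to the gradient and commutes with $\cA$. By \eqref{parts}, the gradient composed with $\cA^{-1/2}$ is an isometry on functions of mean zero. Duality gives $\|\delta V\|_2\leq\|\cA^{1/2}V\|_2$. Using \eqref{parts} again,
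\begin{equation}\label{div}
\|\delta V\|_{(k)}\leq\|V\|_{(k+1)}.
\end{equation}

\emph{Step 3: integration by parts.} Let $\chi=\psi(\Theta)$, where $\psi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $V_0=K$ and $V_{i+1}=\delta(\chi YV_i)$, with $Y$ acting on the last index. Since $J^*Y=I$,
\[
\E[\chi V_i\cdot\nabla^{n-i}f(F)]=\E[V_{i+1}\cdot\nabla^{n-i-1}f(F)].
\]
Consequently
\begin{equation}\label{tele}
\E[K\cdot\nabla^nf(F)]=\E[V_nf(F)]+\sum_{i<n}\E[(1-\chi)V_i\cdot\nabla^{n-i}f(F)].
\end{equation}

A derivative of $\Theta$ of order at most $n$ is a sum of traces of products in which at most $n$ factors are differentiated. On $\{\Theta\leq1\}$ the other factors have norm at most $1$. All dimensions are at most $N^5$. Hence $|\chi|_n\leq C_{n,p}N^{c_n}$, with $c_n$ independent of $p$. By Lemma~\ref{poly} and \eqref{Y}, pointwise bounds of the same form hold for $V_i$, for $\chi YV_i$, and for their derivatives of order at most $n-i$.

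Choose $p$ large in terms of $n$ and $\eps$. By \eqref{bad}, the last sum in \eqref{tele} is then at most $1$ in modulus. So is the contribution of $\{\Theta\geq1/2\}$ to $\|\chi YV_i\|_{(n-i)}$. On the open set $\{\Theta<1/2\}$ we have $\chi Y=Y$. Therefore \eqref{Y} and \eqref{div} give
\[
\|V_{i+1}\|_{(n-i-1)}\lesssim\|V_i\|_{(n-i)}+1.
\]
Since $\|V_0\|_{(n)}\lesssim1$ by \eqref{parts} and Lemma~\ref{poly}, we get $\|V_n\|_2\lesssim1$. This proves the first assertion.

For $n=1$ and constant $K=y$, the same computation gives
\[
|\E[\chi\,y\cdot\nabla h(F+ty)]|=|\E[\delta(\chi Yy)\,h(F+ty)]|\lesssim\|y\|.
\]
Integrate over $t\in[0,1]$ and average over $y=N^{-3}Z$. We may arrange that $\mathbb P(\chi\neq1)\leq1/N\leq\eta$, and the second assertion follows.
\end{proof}

To obtain the exact profile we have to remove the powers of $\Lambda$ when $K$ is constant.

\begin{prop}\label{sharp}
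For every constant real symmetric $n$-tensor $K$, every test function $f$ and every $s\in[0,1]$,
\[
|K\cdot\E\nabla^nf(F^{(s)})|\leq2^{n+1}\sqrt{n!}\,\|K\|.
\]
\end{prop}

\begin{proof}
As before, it suffices to prove the bound $2\sqrt{n!}\,\|K\|$ for $s=1$. Let $\mathcal C(t)=\log\E e^{t\cdot F}$, and consider the Appell polynomial
\[
\Phi=K\cdot\nabla_t^n\,e^{t\cdot F-\mathcal C(t)}\big|_{t=0}.
\]
It has degree at most $nL$ in $U$. Since $\|F\|\leq N^2$, Corollary~\ref{norms} gives $\|\Phi\|_\infty\lesssim N^{2n}\|K\|$. The tensors $K_i$ attached to $\Phi$ in Proposition~\ref{expand} satisfy
\begin{equation}\label{appell}
\sum_iK_i\cdot\xi^{\otimes i}=\E[\Phi e^{\xi\cdot F-\mathcal C(\xi)}]
=K\cdot\nabla_t^n\,e^{\mathcal C(t+\xi)-\mathcal C(t)-\mathcal C(\xi)}\big|_{t=0}.
\end{equation}
With $\kappa_2'=\kappa_2-I$ and $\kappa_i'=\kappa_i$ for $i\geq3$, the last exponent is
\[
t\cdot\xi+\sum_{a,b\geq1}\frac{\kappa'_{a+b}\cdot(t^{\otimes a}\otimes\xi^{\otimes b})}{a!\,b!}.
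\]
By Corollary~\ref{norms}, each $\kappa'_{a+b}$ has norm $\lesssim\eta$ as an operator from $a$-tensors to $b$-tensors.

Expand the exponential. Each $K_i$ is a finite linear combination, with coefficients depending only on $n$ and $i$, of symmetrized images of $K$ under tensor products of these operators and identities. The term containing only identities occurs for $i=n$ and equals $K$. Hence
\[
\|K_n-K\|\lesssim\eta\|K\|,\qquad\|K_i\|\lesssim\eta\|K\|\quad(i\neq n).
\]
Applying $K\cdot\nabla_\xi^n$ to \eqref{appell} at $\xi=0$ gives $\E\Phi^2=n!\,K\cdot K_n\leq2\,n!\,\|K\|^2$.

Now use \eqref{exp} with $k$ so large that $N^{2n}\eta^k\leq\eta$, and estimate the errors by Proposition~\ref{ibp}. We obtain
\[
|\E[\Phi f(F)]-K\cdot\E\nabla^nf(F)|\lesssim\eta\|K\|.
\]
The claim follows because $|\E[\Phi f(F)]|\leq\|\Phi\|_2$.
\end{proof}

\section{The asymptotics for $d_N(S)$}

We can now interpolate between $Z$ and $F$. Only the third cumulant contributes.

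\begin{thm}\label{main}
Fix $\eps>0$, and let $N\geq3$. Let $S$ be a set of $M\leq N^{2-\eps}$ nontrivial conjugacy classes of length at most $L$ in a free group, closed under inversion.
\begin{enumerate}
\item[(i)] With $C$ depending only on $\eps$,
\[
d_N(S)\leq8\sigma+(L\log N)^C\frac{\sqrt M}N .
\]
\item[(ii)] If $S$ varies with $N$ and $L=N^{o(1)}$, then
\[
d_N(S)-\erf(\sigma/\sqrt8)\longrightarrow0\qquad(N\to\infty).
\]
\end{enumerate}
In particular, under the hypotheses of {\rm(ii)}, $d_N(S)\to0$ if and only if $\sigma\to0$, and $d_N(S)\to1$ if and only if $\sigma\to\infty$.
\end{thm}

\begin{proof}
Part (i) is trivial if $\Lambda^C>N$. In part (ii) we have $\Lambda^C\leq N$ eventually and $\Lambda^C\eta\to0$, for each fixed $C$. We may therefore use the preceding sections.

Let $D=\frac16\kappa_3\cdot\nabla^3$. Let $f$ be a test function, put $g=D^if$ for a fixed $i$, and set $a_i(s)=\E g(F^{(s)})$. Gaussian integration by parts gives
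\[
a_i'(s)=\E[F\cdot\nabla g(F^{(s)})]-s\,I\cdot\E\nabla^2g(F^{(s)}).
\]
Condition on $Z$ and apply \eqref{exp} with $\Phi$ equal to each coordinate of $F$. The first expectation becomes
\[
\sum_{n=1}^{k}\frac{s^{n-1}}{(n-1)!}\,\kappa_n\cdot\E\nabla^ng(F^{(s)})+s^k\,\E[R\cdot\nabla^{k+1}g(F^{(s)})].
\]
Here $R$ has polynomial entries of degree $O(L)$, and $\sup\|R\|\lesssim N^2\eta^k$. Choose $k\geq3$, depending only on $\eps$, so that $N^2\eta^k\leq\eta$. Corollary~\ref{norms} and Proposition~\ref{ibp} then give
\begin{equation}\label{ode}
|a_i'(s)-3s^2a_{i+1}(s)|\lesssim\eta\,\sigma^i .
\end{equation}

\emph{Proof of} (i). Proposition~\ref{sharp} gives $|a_1(s)|\leq16\sigma$. Integrating \eqref{ode} with $i=0$, we get $|\E f(F)-\E f(Z)|\leq16\sigma+\Lambda^C\eta$. Take $f=\tilde h$. Replacing $\tilde h$ by $h$ costs $\lesssim\eta$ for $F$, by Proposition~\ref{ibp}, and at most $N^{-3}\sqrt M$ for $Z$. Finally, $2d_N(S)$ is the supremum of $\E h(F)-\E h(Z)$ over smooth $h$ with $|h|\leq1$.

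\emph{Proof of} (ii). By passing to subsequences, we may assume $\sigma\to\sigma_0\in[0,\infty]$. Suppose first that $\sigma_0<\infty$. Put $H_i=I_{3i}((\kappa_3/6)^{\otimes i})$, so that $a_i(0)=\E[H_if(Z)]$.

Fix $m\geq2$. By \eqref{ode}, the derivative of $\sum_{i<m}(1-s^3)^ia_i(s)/i!$ is
\[
\frac{3s^2(1-s^3)^{m-1}}{(m-1)!}\,a_m(s)+o(1).
\]
Proposition~\ref{sharp} and \eqref{herm} give $|a_m(s)|\leq2\cdot8^m\|H_m\|_2$. Thus, with $P_m=\sum_{1\leq i<m}H_i/i!$ and uniformly in $f$,
\[
|\E f(F)-\E f(Z)-\E[P_mf(Z)]|\leq\frac{2\cdot8^m\|H_m\|_2}{m!}+o(1).
\]
Again take $f=\tilde h$. The polynomial $P_m$ has bounded degree and bounded $L^2$ norm. Its product with the Gaussian density therefore has derivatives bounded in $L^1$, uniformly over unit directions. So $\tilde h$ can be replaced by $h$ in all three terms at a cost $o(1)$. Taking the supremum over $h$ gives
\begin{equation}\label{approx}
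\big|2d_N(S)-\E|P_m|\big|\leq\frac{2\cdot8^m\|H_m\|_2}{m!}+o(1).
\end{equation}

We use two standard facts about Gaussian polynomials \cite[Ch.~2]{NP2}. First, $I_a(K)I_b(K')$ is the sum, over all partial matchings of the indices of $K$ with those of $K'$, of the Hermite polynomials of the contracted tensors. Second, on polynomials of bounded degree the $L^p$ norms with $2\leq p<\infty$ are equivalent, uniformly in the dimension.

In the product $H_1H_i$, the empty matching gives $H_{i+1}$. The matchings that pair the three indices of $H_1$ with a single factor of $H_i$ give $i\sigma^2H_{i-1}$. In every other matching, some two copies of $\kappa_3$ are contracted along exactly one or two indices. That contraction has norm at most $\|\kappa_3\|_{\rm op}\|\kappa_3\|=o(1)$. Contracting it with each remaining factor multiplies the norm by at most $\|\kappa_3\|$. Hence, in every $L^p$ with $p<\infty$,
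\[
H_{i+1}=H_1H_i-i\sigma_0^2H_{i-1}+o(1).
\]
It follows that $H_i=h_i(H_1)+o(1)$, where $h_i$ are the monic Hermite polynomials of variance $\sigma_0^2$, defined by $\sum_ih_i(x)t^i/i!=e^{tx-t^2\sigma_0^2/2}$.

Since $\E H_i=0$ for $i\geq1$, the moments of $H_1$ converge to those of $\sigma_0\zeta$, where $\zeta$ is a standard real Gaussian variable. Therefore
\[
\|H_m\|_2\to\sigma_0^m\sqrt{m!},\qquad
\E|P_m|\to\E\Big|\sum_{1\leq i<m}\frac{h_i(\sigma_0\zeta)}{i!}\Big|.
\]
Let $N\to\infty$ and then $m\to\infty$ in \eqref{approx}. The Hermite series converges in $L^2$, so
\[
d_N(S)\to\tfrac12\E|e^{\sigma_0\zeta-\sigma_0^2/2}-1|=\erf(\sigma_0/\sqrt8).
\]

Suppose finally that $\sigma_0=\infty$. Removing one pair $\{w,w^{-1}\}$ from a subfamily of $S$ changes its value of $\sigma^2$ by $O(\|\kappa_3\|_{\rm op}^2)=o(1)$. For any $A>0$ we can thus choose subfamilies with $\sigma\to A$. Passing to a subfamily does not increase $d_N$, so $\liminf d_N(S)\geq\erf(A/\sqrt8)$. Let $A\to\infty$.
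\end{proof}

\begin{cor}\label{cons}
The bound \eqref{universal} holds for every $S$ and $N\geq3$, with no restriction on $M$. If $M\leq N^{2-\eps}$ and $S^3$ contains no null triple, then
\[
d_N(S)\leq(L\log N)^{C}\sqrt M/N,
\]
with $C$ depending only on $\eps$. This applies in particular when all words in $S$ have odd length.
\end{cor}

\begin{proof}
The bound \eqref{universal} is trivial if $M>N^{4/3}$ or $\Lambda^C>N$. Otherwise use Theorem~\ref{main}(i) and Corollary~\ref{norms} with $\eps=2/3$. If there is no null triple, Proposition~\ref{leading} gives $\sigma\lesssim\eta^3$. Three words of odd length cannot form a null triple, because length modulo $2$ is a homomorphism.
\end{proof}

\section{An example: all words of length at most $L$}

We finish by computing $\sigma$ for the set $S_L$ of all nontrivial classes of length at most $L$. Fix $r\geq2$ and put $q=2r-1$. Then $|S_L|=q^{L+o(L)}$ and $|S_L|=O(q^L)$. Define
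\[
\beta_L=\frac{(q-1)^2}{12\,q(q+1)}\left(\frac1{(1-q^{-1/2})^3}+\frac{(-1)^L}{(1+q^{-1/2})^3}\right).
\]

\begin{prop}\label{ball}
For every sequence $L=L(N)\geq1$,
\[
d_N(S_L)=\erf\left(\sqrt{\frac{\beta_L}8}\;\frac{q^{3L/4}}N\right)+o(1).
\]
Thus $d_N(S_L)\to0$ if and only if $L-\frac43\log_qN\to-\infty$, and $d_N(S_L)\to1$ if and only if this difference tends to $+\infty$.
\end{prop}

\begin{proof}
By \eqref{universal} and monotonicity in $L$, we may assume $L\to\infty$ and $q^L\leq N^{3/2}$. By Theorem~\ref{main} and Proposition~\ref{leading}, it suffices to prove
\begin{equation}\label{sum}
\sum_{u,v,w\in S_L}\frac{c(u,v,w)^2}{j(u)j(v)j(w)}=(6+o(1))\,\beta_L\,q^{3L/2}.
\end{equation}
Each summand is at most $(2L)^C$. By Lemma~\ref{count}, only theta triples contribute to the main term.

We first count the triples $(y_1,y_2,y_3)$ in \eqref{theta}. The number of reduced words of length $n$ with given first and last letters is $(1+o(1))q^{n-1}/(q+1)$. There are $((q+1)q(q-1))^2$ admissible choices of these letters. So the number of triples with large lengths $n_1,n_2,n_3$ is
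\[
(1+o(1))\frac{(q-1)^2}{q(q+1)}\,q^{n_1+n_2+n_3}.
\]
Write the lengths of $u,v,w$ as $L-k_1$, $L-k_2$, $L-k_3$, with $k_i\geq0$. Then $\sum n_i=(3L-\sum k_i)/2$, and the $n_i$ are integers exactly when $\sum k_i\equiv L\pmod2$. Summing the geometric series under this parity condition gives $(6+o(1))\beta_Lq^{3L/2}$ triples.

Call $(y_1,y_2,y_3)$ \emph{typical} if all $n_i\geq L/3$ and no word of length $\lfloor L/9\rfloor$ occurs at two different places in the six words $y_i^{\pm1}$. If some $n_i<L/3$, then $\sum n_i<4L/3$. If a repetition occurs at prescribed places, then on reading $y_1,y_2,y_3$ in order, $\lfloor L/9\rfloor$ letters are determined by earlier ones. Here we use that a reduced word cannot overlap its inverse. The number of atypical triples is therefore at most $(2L)^Cq^{3L/2-L/9}$, which is negligible in \eqref{sum}.

It remains to show that typical triples give distinct triples of classes, each contributing $1$ to \eqref{sum}. Align the periodic words obtained by repeating $u=y_1y_2^{-1}$ and $v^{-1}=y_3y_2^{-1}$, and suppose they share a segment of length at least $L/3$. A window of $\lceil L/3\rceil$ letters contains at most one junction between pieces in each periodic word. It thus contains a segment of length at least $L/9$ with no junction. By typicality, the alignment is the evident one along $y_2^{-1}$. The conditions on first and last letters show that the maximal common segment is exactly $y_2^{-1}$.

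The same holds for the other two pairs, so the classes determine the $y_i$. Aligning each word with its own rotations shows in the same way that $j(u)=j(v)=j(w)=1$.

Now apply \eqref{rec} with $w_1=u$. Splittings contribute nothing, since $|u|<|v|+|w|$. A merger of $u$ and $v$ with sign $+$ has cyclic length $|u|+|v|>|w|$, so it contributes nothing either.

A merger with sign $-$ aligns $u$ with $v^{-1}$ at a common letter. Let $t$ be the length of the maximal common segment through that letter. If $t<\min(|u|,|v|)$, the merger has cyclic length $|u|+|v|-2t$. It can therefore be conjugate to $w^{-1}$ only if $t\geq n_2\geq L/3$. Hence the contributing mergers are exactly those at the $n_2$ letters of $y_2$, and each contributes $1$.

Likewise the mergers of $u$ and $w$ contribute $n_1$. Thus $c(u,v,w)=(n_1+n_2)/|u|=1$, which proves \eqref{sum}.
\end{proof}

\begin{rem}
Proposition~\ref{ball} shows that the exponent $3/4$ in \eqref{universal} cannot be lowered.

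Let $S_L^{\rm odd}$ consist of the classes of odd length in $S_L$. By Corollary~\ref{cons}, $d_N(S_L^{\rm odd})\to0$ if $L\leq(2-\eps)\log_qN$. If $L\geq(2+\eps)\log_qN$, then $M>rN^2$ for large $N$. The law of $F$ is then carried by a set of Lebesgue measure zero, so $d_N(S_L^{\rm odd})=1$. On the other hand, the symmetry $U\mapsto-U$ gives $\sigma=0$ for this family. Hence the exponent $2$ in the hypothesis of \eqref{profile} cannot be raised.
\end{rem}

\end{document}
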